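\documentclass{amsart}
\usepackage{a4wide}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hit}{t_{\mathrm{hit}}}
\newcommand{\mumin}{\mu_{\min}}

\title[KL-learning in sweeps]{KL-learning in sweeps: Upper and lower sample bounds for ergodic Kullback-Leibler control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how long an unknown irreducible Markov chain on $n$ states must be watched in order to solve the associated ergodic Kullback-Leibler control problem. Our bounds involve the maximal hitting time $\hit$ and an explicit measure $\Gamma(\eps)$ of transient growth. Up to logarithmic factors, a variant of KL-learning finds the optimal average cost to accuracy $\eps$ from $\eps^{-2}(\Gamma(\eps)+\hit)$ observations, with constant amortized work per observation. Conversely, every problem with state costs has a neighbour whose optimal cost is at least $\eps$ away, and telling the two apart takes order $\Gamma(\eps)+\hit$ observations. Under detailed balance, with state costs or symmetric costs, the same algorithm finds a nearly optimal control, and the bound depends neither on the mixing of the controlled chain nor on the span of the value function. For symmetric chains with $\hit\le 8n$ and normalized state costs of range $B\ge\ln 8$, with $\eps$ small and $n\ge \e^{3B}\eps^{-3}$, we determine the minimax sample sizes up to a factor $\ln^2 n$: they are $n\e^{B}\eps^{-2}$ for the cost and $n\e^{2B}\eps^{-2}$ for the control. Without detailed balance the cost can require exponentially many observations in $n$.
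\end{abstract}

\maketitle

\section{Introduction}

An agent that learns to control a system by watching it needs to know how long to watch.

Suppose a Markov chain moves through a finite set of states and pays a cost at each move. We may alter its transition probabilities, at a price proportional to a Kullback-Leibler divergence, and we want the average cost per move to be small. This is the ergodic form of Todorov's \emph{KL control problem} \cite{todorov}. Its solution is given by the Perron-Frobenius eigenvalue and eigenvector of a nonnegative matrix $H$. Bierkens and Kappen \cite{BK} proposed \emph{KL-learning} to find this pair from one uncontrolled trajectory, with constant work per move. They proved local stability in special cases and assessed the speed by an experiment.

Later work has mostly concerned stability. The matrix problem raised by their analysis has a negative answer for general rank one perturbations \cite{BR}. The closely related differential TD algorithm converges under suitable conditions \cite{BWZ} but can diverge \cite{AZ}. For a related adaptive algorithm see \cite{CT}. To our knowledge, the number of passive observations that the problem requires has not been determined. We prove the following.

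\begin{itemize}
\item[(i)] For every problem with state costs, a variant of KL-learning without tuning parameters estimates the optimal cost almost as fast as an explicit two-point lower bound for that problem allows. The loss is a factor $\eps^{-2}$ in the sample size, and logarithmic factors in sample size and accuracy (Theorem~\ref{thm:cost}). The upper bound also holds for transition costs, as does a cruder bound for finding a control (Theorem~\ref{thm:prune}).
\item[(ii)] Under detailed balance, with state costs or symmetric costs, the costs enter our bounds through a single number, which is at most $2$ for lazy chains with state costs (Theorem~\ref{thm:rev}). On a natural class of symmetric chains these bounds are minimax optimal up to logarithms, and the control is harder to learn than the optimal cost (Theorem~\ref{thm:minimax}).
\item[(iii)] Without detailed balance, the optimal cost can need exponentially many observations in the number of states, even with bounded costs and linear hitting times (Example~\ref{ex:cycle}).
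\end{itemize}

This differs from average cost problems with finitely many actions, where the sample complexity grows with the span of the value function \cite{ZC}; see \cite{CN,LRA} for learning from one trajectory in that setting. Exponential dependence on the horizon is known in finite horizon risk-sensitive learning \cite{fei}.

Several of our tools have a history. The main algorithm is a noisy power method \cite{HP}, and scaling the gain by visit counts is a standard remedy for uneven sampling \cite{CN}. Guarantees without a spectral gap are known for streaming principal component analysis \cite{shamir,AL}. Our second moment expansion is of the kind used for particle systems in \cite{CDG}; particle methods were applied to KL control in \cite{WK}. The usual bound for that expansion involves the ratio of the largest to the smallest entry of $H^k\1$, which can be exponential in the span of the value function. The main step here is to replace this ratio by a quantity that also appears in a lower bound. The link between transient growth and eigenvalue sensitivity is familiar from pseudospectra \cite{TE}.

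Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:alg} presents the algorithm. General problems are analyzed in Section~\ref{sec:general} and problems with detailed balance in Section~\ref{sec:rev}. Section~\ref{sec:disc} lists what remains open.

\section{Kullback-Leibler control problems}
\label{sec:problem}

Let $q=[q_{ij}]$ be an irreducible transition matrix on $S=\{1,\dots,n\}$, $n\ge2$, with invariant distribution $\mu$. For the chain $(X_t)$ with these \emph{uncontrolled dynamics} put
\[ \tau_x=\min\{t\ge1:X_t=x\},\qquad \hit=\max_{i,x}\E_i\tau_x,\qquad \mumin=\min_x\mu_x.\]
Since $\E_x\tau_x=1/\mu_x$, we have $n\le1/\mumin\le\hit$.

A move from $i$ to $j$ costs $c(j|i)\in\mathbb R$. We speak of \emph{state costs} if $c(j|i)=c(i)$. Given $\beta>0$, write
\[ w_{ij}=\exp(-\beta c(j|i)),\qquad w_i=\max\{w_{ij}:q_{ij}>0\},\qquad H_{ij}=q_{ij}w_{ij}.\]

A \emph{control} is a nonnegative matrix $\alpha$. It produces the transition probabilities $p_{ij}=q_{ij}\alpha_{ij}/\sum_kq_{ik}\alpha_{ik}$. A row with vanishing denominator is left uncontrolled. In state $i$ we pay $\beta^{-1}\KL(p_{i\cdot}\|q_{i\cdot})$ on top of the cost of the move, so that the expected cost of one step is
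\begin{equation}\label{eq:step}
\frac1\beta\sum_jp_{ij}\ln\frac{p_{ij}}{H_{ij}}.
\end{equation}
Let $J(p)$ be the long run average cost from the worst initial state. A vector $z\ge0$ defines the control $\alpha_{ij}=w_{ij}z_j$, whose transition matrix we denote by $p^z$.

Let $\lambda^*$ and $z^*>0$ be the Perron-Frobenius eigenvalue and eigenvector of $H$, normalized by $\|z^*\|_\infty=1$. The minimum of $J$ is $\rho^*=-\beta^{-1}\ln\lambda^*$, and it is attained by $p^{z^*}$ \cite[Section 2]{BK}. We measure errors in units of $1/\beta$. Thus a control is \emph{$\eps$-optimal} if $\beta(J(p)-\rho^*)\le\eps$, and the \emph{error} of an estimate $\hat\lambda$ is $|\ln(\hat\lambda/\lambda^*)|$.

The learner knows $n$ and $\beta$. It observes $T$ consecutive moves of the uncontrolled chain, with their costs, from an arbitrary initial state.

Throughout, $A=H/\lambda^*$, and $C$ denotes a sufficiently large absolute constant that may change between occurrences.

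\subsection{Definition (transient growth)}
For $k\ge1$ and $\eps\ge0$ let
\[ g_k=\max_{i,x\in S}\frac{(A^{k-1})_{ix}\,w_x}{\lambda^*\mu_x},\qquad \Gamma(\eps)=\sup_{k\ge1}\e^{-\eps k}g_k.\]
The number $g_k$ is large if for $k$ steps one can do much better than the optimal average cost, or can do about as well and end in a rarely observed state.

\subsection{Observation}
\label{obs:g}
We have $1\le\|A^k\1\|_\infty\le g_k\le g_1/\min_iz^*_i$. In particular $\Gamma(0)<\infty$.

\emph{Proof.} The first inequality follows from $A^k\1\ge A^kz^*=z^*$. Next,
\[(A^k\1)_i\le\sum_x(A^{k-1})_{ix}w_x/\lambda^*\le g_k\sum_x\mu_x=g_k.\]
The last inequality follows from $(A^{k-1})_{ix}z^*_x\le z^*_i\le1$. \qed

\subsection{Lemma (cost of the control defined by a vector)}
\label{lem:control}
\begin{itemize}
\item[(a)] If $z\ge0$, $z\neq0$ and $Hz\ge\lambda z$ with $\lambda>0$, then $\beta J(p^z)\le-\ln\lambda$.
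\item[(b)] Suppose $H$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_i\nu_iu_iv_i$. If $z>0$, then
\[\beta J(p^z)\le-\ln\frac{\langle z,Hz\rangle}{\langle z,z\rangle}.\]
\end{itemize}

\emph{Proof.} If $(Hz)_i>0$, then $\beta$ times the cost \eqref{eq:step} of $p^z$ equals $\sum_jp^z_{ij}\ln z_j-\ln(Hz)_i$.

(a) The chain is uncontrolled until it reaches a state with $(Hz)_i>0$, which takes finite expected time. After that it stays in the support of $z$. There $\ln(Hz)_i\ge\ln z_i+\ln\lambda$, and the terms $\ln z$ telescope.

(b) The chain $p^z$ is irreducible and reversible with respect to $\pi_i=\nu_iz_i(Hz)_i/\langle z,Hz\rangle$. By Jensen's inequality,
\[\beta J(p^z)=\sum_i\pi_i\ln\frac{z_i}{(Hz)_i}\le\ln\sum_i\frac{\pi_iz_i}{(Hz)_i}=\ln\frac{\langle z,z\rangle}{\langle z,Hz\rangle}.\]
\qed

\section{KL-learning in sweeps}
\label{sec:alg}

Like KL-learning, our method responds to a move from $x$ to $y$ by adding a multiple of $w_{xy}z(y)$ to one entry of a table. We make two changes. The vector $z$ is kept fixed during a block of observations, which we call a \emph{sweep}. Also, each state has a quota of updates per sweep and a gain inversely proportional to that quota. See Algorithms~\ref{alg:sweep} and~\ref{alg:main}, in which $b$ and $K$ are positive integers.

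\begin{algorithm}[ht]
\caption{$\mathrm{Sweep}(z)$, starting from the current state $x$}
\label{alg:sweep}
\begin{algorithmic}
\STATE $z'\gets0$, $\mathrm{count}\gets0$
\FOR{$t=1$ \TO $8b$}
\STATE observe the next state $y$ and the cost $c(y|x)$
\IF{$\mathrm{count}(x)<m(x)$}
\STATE $z'(x)\gets z'(x)+\exp(-\beta c(y|x))\,z(y)/m(x)$
\STATE $\mathrm{count}(x)\gets\mathrm{count}(x)+1$
\ENDIF
\STATE $x\gets y$
\ENDFOR
\RETURN $z'$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{KL-learning in sweeps}
\label{alg:main}
\begin{algorithmic}
\STATE \emph{Pilot:} observe $2b$ moves, and set $m(i)\gets\max(1,\mbox{number of moves from }i)$ for all $i$
\STATE $z_0\gets\1$, and if $K\ge2$ draw $\kappa$ uniformly from $\{1,\dots,K-1\}$
\FOR{$k=1$ \TO $K$}
\STATE $z_k\gets\mathrm{Sweep}(z_{k-1})$
\ENDFOR
\RETURN $\hat\lambda=\|z_K\|_\infty^{1/K}$ and, if $K\ge2$, the vector $v=\hat\lambda z_\kappa+z_{\kappa+1}$
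\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses at most $10Kb$ observations and needs to store only $O(n)$ numbers. If $b\ge n$, it performs $O(1)$ amortized operations per observation.

For the optimal cost the parameters need not be chosen by hand. Given a budget $T\ge2$, put $M=\lceil\log_2T\rceil$. Run Algorithm~\ref{alg:main} once for each $K=1,2,4,\dots,2^{M-1}$, with $b=\lfloor T/(10KM)\rfloor$, and omit the runs with $b<n$. Writing $z_K$ for the final vector of the run with $K$ sweeps, return
\begin{equation}\label{eq:adaptive}
\tilde\lambda=\max_K\left(T^{-3}\|z_K\|_\infty\right)^{1/K}.
\end{equation}

\subsection{Heuristic motivation}
A sweep multiplies $z$ by a random matrix whose mean is essentially $H$. This matrix may be a poor approximation of $H$, since most possible moves may never be seen in a sweep. However, an entry of a product of $K$ such matrices is a sum over paths, and its variance comes from pairs of paths that make the same move at the same time. Each such coincidence will contribute a factor of at most $g_k/b$, where $k$ is the time since the previous one.

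\section{Theoretical analysis for general problems}
\label{sec:general}

We may generate the moves of sweep $k$ from fresh independent lists $(Y^k_{x,s})_{s\ge1}$, $x\in S$, of independent draws from $q_{x\cdot}$: the $s$-th move from $x$ in that sweep goes to $Y^k_{x,s}$. Define the \emph{ideal sweep matrices}
\[(\hat H_k)_{xy}=\frac{w_{xy}}{m(x)}\,\#\{s\le m(x):Y^k_{x,s}=y\}.\]
Given the pilot, they are independent, have independent rows and have mean $H$. Sweep $k$ multiplies its argument by a nonnegative matrix that is entrywise at most $\hat H_k$, with equality if all quotas are filled. By Observation~\ref{obs:g} we therefore have, for all $b$ and $K$,
\begin{equation}\label{eq:first}
\E\|z_K\|_\infty\le n\,g_K(\lambda^*)^K.
\end{equation}
We call the pilot \emph{good} if $m(x)\ge b\mu_x$ for all $x$.

\subsection{Theorem (learning the optimal cost)}
\label{thm:cost}
\begin{itemize}
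\item[(a)] Let $0<\eps\le1$, $s\ge1$ and $T\ge2$, and suppose that
\[T\ge Cs^2\e^s\,\eps^{-2}\,(\Gamma(\eps)+\hit)\ln^2T.\]
Then with probability at least $9/10$ the estimate \eqref{eq:adaptive} satisfies
\[-\frac{8\eps\ln T}{s}\le\ln\frac{\tilde\lambda}{\lambda^*}\le\eps.\]
\item[(b)] Suppose the costs are state costs, $\eps>0$ and $1\le T\le(\Gamma(\eps)+\hit)/12$. Then there is a second problem with state costs, differing in one row of $q$ or in the cost of one state, with eigenvalue $\lambda'\ge\e^\eps\lambda^*$ and the following property. From a suitable initial state, the laws of the first $T$ observations in the two problems are within total variation distance $1/4$. Hence no estimator has error less than $\eps/2$ with probability $3/4$ in both problems.
\end{itemize}

With $s=1$, part (a) loses a logarithm in the accuracy. With $s=\eta\ln T$ for a small fixed $\eta$, it loses only a constant in the accuracy, at the price of a further factor $T^\eta\ln^2T$ in the sample size.

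\emph{Proof.} (a) We have $n\Gamma(\eps)\le T^2$ and $g_K\le\e^{\eps K}\Gamma(\eps)$. By \eqref{eq:first} and Markov's inequality, each term in \eqref{eq:adaptive} exceeds $\e^\eps\lambda^*$ with probability at most $1/T$. So the upper bound fails with probability at most $M/T\le1/100$.

Now let $K$ be the power of two in $(s/(2\eps),s/\eps]$. Then $\max_{k\le K}g_k\le\e^s\Gamma(\eps)$. By the assumption on $T$, the run with $K$ sweeps is performed and satisfies the condition of Proposition~\ref{prop:fixed} below. With probability at least $0.99$ it gives
\[\ln(\tilde\lambda/\lambda^*)\ge-\ln(2T^3)/K\ge-8\eps\ln T/s.\]

(b) Write $\Gamma=\Gamma(\eps)$ and first suppose $\Gamma\ge2\hit$. Since $(g_k)$ is bounded, there are $k,i,x$ with
\[\e^{-\eps k}(A^{k-1})_{ix}w_x/\lambda^*=\Gamma\mu_x.\]
Put $\delta=1/(\Gamma\mu_x)\le1/2$. In the second problem a move from $x$ is redirected to $i$ with probability $\delta$, and nothing else changes. The new chain is irreducible.

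Let $F_j$ be the sum of the products of entries of $H$ along the paths of length $j\ge0$ that start in $i$ and visit $x$ at their last step only. Decomposing at the first visit to $x$, and using $(A^l)_{xx}\le1$, we get $(A^{k-1})_{ix}\le\sum_{j<k}F_j(\lambda^*)^{-j}$. Therefore
\begin{equation}\label{eq:renewal}
\delta w_x\sum_{j<k}F_j(\e^\eps\lambda^*)^{-j-1}\ge\delta\,\Gamma\mu_x=1.
\end{equation}
Let $z'$ be the positive eigenvector of the second problem. The rows other than $x$ are unchanged, so iterating the eigenvalue equation up to the first visit to $x$ gives $z'_i\ge z'_x\sum_{j<k}F_j(\lambda')^{-j}$. Also $\lambda'z'_x\ge\delta w_xz'_i$. Hence
\[\delta w_x\sum_{j<k}F_j(\lambda')^{-j-1}\le1,\]
and comparison with \eqref{eq:renewal} shows that $\lambda'\ge\e^\eps\lambda^*$.

Couple the two chains until the first redirection. From some initial state, the original chain makes on average at most $T\mu_x$ of its first $T$ moves from $x$, since equality holds in stationarity. From that state the observations differ with probability at most $\delta T\mu_x=T/\Gamma\le1/8$.

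Next suppose $\Gamma<2\hit$, so that $T<\hit/4$. Choose $x$ with $\max_i\E_i\tau_x=\hit$. Some $i$ has $\P_i(\tau_x\le T)\le1/4$, because otherwise $\hit\le4T$. Conditioning on the first move from $i$, we find an initial state from which $X_0,\dots,X_{T-1}$ avoid $x$ with probability at least $3/4$. On that event $c(x)$ is not observed. As $x$ lies on a cycle, lowering $c(x)$ sufficiently gives $\lambda'\ge\e^\eps\lambda^*$. \qed

\subsection{Lemma (filling the quotas)}
\label{lem:visits}
If $b\ge C\hit\ln(nK)$, then with probability at least $0.999$ the pilot is good and the first $K$ sweeps fill all their quotas.

\emph{Proof.} Fix $x$. Since $\P_i(\tau_x>2\hit)\le1/2$ for all $i$, the variable $\tau_x/\hit$ has an exponential tail with absolute constants. So for $u=\pm1/(C\hit)$ we have $|\E_i\e^{u\tau_x}-1|\le1/100$ for all $i$. Kac's identity $\P_\mu(\tau_x=t)=\mu_x\P_x(\tau_x\ge t)$ gives
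\[\E_x\e^{u\tau_x}=1+\frac{1-\e^{-u}}{\mu_x}\,\E_\mu\e^{u\tau_x}\le\exp\left(\frac{u+|u|/10}{\mu_x}\right).\]
Let $\sigma_j$ be the time of the $j$-th visit to $x$ after time $0$, with $\sigma_0=0$. As $|u|/\mu_x\le1/C$, it follows from any initial state that
\[\E\e^{u\sigma_j}\le2\exp\big(j(u+|u|/10)/\mu_x\big).\]

Let $V$ be the number of moves from $x$ among $l$ consecutive moves. If $V<l\mu_x/2$, then $\sigma_j\ge l$ for $j=\lceil l\mu_x/2\rceil$. If $V>2l\mu_x$, then $\sigma_j\le l$ for $j=\lfloor2l\mu_x\rfloor$. Markov's inequality, with $u>0$ and $u<0$ respectively, bounds both probabilities by $C\e^{-l/(C\hit)}$.

Take $l=2b$ for the pilot and $l=8b$ for the sweeps, and sum over states and sweeps. With the required probability, $b\mu_x\le m(x)\le4b\mu_x$ for all $x$, and every sweep has at least $4b\mu_x$ moves from $x$. \qed

\subsection{Lemma (second moment)}
\label{lem:second}
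Condition on a good pilot. Let $G=\max_{k\le K}g_k$, let $o$ be a state with $z^*_o=1$, and put
\[Z=(\lambda^*)^{-K}(\hat H_K\cdots\hat H_1z^*)_o.\]
Then $\E Z=1$ and $\E Z^2\le(1+G/b)^K$.

\emph{Proof.} The mean follows from independence. For one ideal sweep matrix $\hat H$, the multinomial moments give
\[\E\,\hat H_{xy}\hat H_{x'y'}\le H_{xy}\left(H_{x'y'}+\1_{\{(x',y')=(x,y)\}}\frac{w_x}{b\mu_x}\right).\]
Write $Z^2$ as a sum over two paths $y,y'$ of length $K$ starting in $o$. Then
\[\E Z^2\le\sum_yz^*_{y_K}\prod_{t=1}^KA_{y_{t-1}y_t}\ \sum_{y'}z^*_{y'_K}\prod_{t=1}^K\left(A_{y'_{t-1}y'_t}+\1_{\{(y'_{t-1},y'_t)=(y_{t-1},y_t)\}}\frac{w_{y_{t-1}}}{b\lambda^*\mu_{y_{t-1}}}\right).\]
Fix $y$ and expand the last product. Consider the term in which the second summand is chosen at the times $t_1<\dots<t_j$, and put $t_0=0$. Using $Az^*=z^*$ after time $t_j$, the sum of this term over $y'$ is at most
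\[z^*_{y_{t_j}}\prod_{l=1}^j\frac{(A^{t_l-t_{l-1}-1})_{y_{t_{l-1}},\,y_{t_l-1}}\;w_{y_{t_l-1}}}{b\lambda^*\mu_{y_{t_l-1}}}\le\prod_{l=1}^j\frac{g_{t_l-t_{l-1}}}{b}\le\left(\frac Gb\right)^j.\]
Summing over the sets of times gives $(1+G/b)^K$. The remaining sum over $y$ equals $z^*_o=1$. \qed

Starting the paths at a maximum of $z^*$ is what keeps the ratio $\max z^*/\min z^*$ out of this bound. The algorithm does not need to know $o$.

\subsection{Proposition}
\label{prop:fixed}
Let $G=\max_{k\le K}g_k$ and $b\ge C(KG+\hit\ln(nK))$. With probability at least $0.99$, the pilot of Algorithm~\ref{alg:main} is good, all quotas are filled, and
\[\tfrac12\le(\lambda^*)^{-K}\|z_K\|_\infty\le1000\,nG.\]

\emph{Proof.} Given a good pilot, Lemma~\ref{lem:second} and Chebyshev's inequality give
\[\P(Z<1/2)\le4(\e^{KG/b}-1)\le0.001.\]
If all quotas are filled, then $\|z_K\|_\infty\ge(\lambda^*)^KZ$, because $\1\ge z^*$. The upper bound fails with probability at most $0.001$ by \eqref{eq:first}. Lemma~\ref{lem:visits} completes the proof. \qed

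\subsection{Example: a directed cycle}
\label{ex:cycle}
Let $n$ be even and $Bn\ge8$, and let $q$ move deterministically around a cycle. Take state costs with $w_i=\e^B$ on the first $n/2$ states and $w_i=1$ on the others. Then $\hit=n$, $\lambda^*=\e^{B/2}$ and $g_{n/2}\ge n\e^{Bn/4}$. Hence
\[\Gamma(B/4)\ge n\e^{Bn/8}\ge2\hit.\]
The second problem of Theorem~\ref{thm:cost}(b) then has the same costs, and its hitting times are at most $3n$. So even if the costs are known and $\hit\le3n$, an error below $B/8$ requires more than $n\e^{Bn/8}/12$ observations. \hfill$\diamond$

\medskip

To obtain a control for a general problem we look for a vector as in Lemma~\ref{lem:control}(a). Algorithm~\ref{alg:prune} lowers the entries of $z$ until it has found one. It has the same memory and work per observation as Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Pruning, with target $\ell$, accuracy $\eps$ and floor $\theta$}
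\label{alg:prune}
\begin{algorithmic}
\STATE run the pilot of Algorithm~\ref{alg:main}, and set $z\gets\1$
\REPEAT
\STATE $z'\gets\mathrm{Sweep}(z)$, $F\gets\{i:z'(i)<\e^{-2\eps}\ell\,z(i)\}$
\STATE for $i\in F$: $z(i)\gets\e^{-\eps}z(i)$, and $z(i)\gets0$ if now $z(i)<\theta$
\UNTIL{$F=\emptyset$}
\RETURN $z$
\end{algorithmic}
\end{algorithm}

\subsection{Theorem (learning a control)}
\label{thm:prune}
Let $0<\eps\le1$, $0<\theta<1$ and $\e^{-\eps}\lambda^*\le\ell\le\lambda^*$. Put $N=1+n(1+\lfloor\eps^{-1}\ln(1/\theta)\rfloor)$ and suppose that
\[3\theta N\,\Gamma(1/N)\le1,\qquad b\ge C\left(\frac{\Gamma(1/N)}{\theta\eps^2}+\hit\right)\ln(nN).\]
Then Algorithm~\ref{alg:prune} makes at most $N$ sweeps, and with probability at least $9/10$ the control $p^z$ is $4\eps$-optimal.

\emph{Proof.} Each entry is lowered at most $1+\lfloor\eps^{-1}\ln(1/\theta)\rfloor$ times, which bounds the number of sweeps.

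Consider a state $i$ with $z(i)>0$, so that $z(i)\ge\theta$. Call its test \emph{wrong} if $i\in F$ although $(Hz)_i\ge\e^{-\eps}\ell z(i)$, or if $i\notin F$ although $(Hz)_i\le\e^{-3\eps}\ell z(i)$. After a good pilot, an ideal sweep averages at least $b\mu_i$ independent variables in $[0,w_i]$ with mean $(Hz)_i$. The average is compared with a threshold of at least $\e^{-3}\lambda^*\theta$. By the multiplicative Chernoff bounds, the test is wrong with conditional probability at most $\exp(-\eps^2b\theta/(Cg_1))$. Since $g_1\le\e\,\Gamma(1/N)$, a union bound and Lemma~\ref{lem:visits} show that with probability at least $9/10$ no test is wrong.

On this event the final vector satisfies $Hz\ge\e^{-4\eps}\lambda^*z$. By Lemma~\ref{lem:control}(a) it remains to show that it is nonzero. If $i\in F$, then the new value of $z(i)$ is at least
\[\e^{-\eps}z(i)-\theta\ge(Hz)_i/\ell-\theta\ge(Az)_i-\theta.\]
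The vectors $u_k=z^*-\theta\sum_{j<k}A^j\1$ decrease in $k$ and satisfy $u_0\le\1$ and $u_{k+1}=Au_k-\theta\1$. By induction, $z\ge u_k$ after $k$ sweeps. By Observation~\ref{obs:g}, the largest entry of $u_N$ is at least $1-\e\,\theta N\Gamma(1/N)>0$. \qed

\subsection{Remark}
\label{rem:poly}
An estimate $\tilde\lambda$ with error at most $\eps/2$ supplies the target $\ell=\e^{-\eps/2}\tilde\lambda$. Given a bound $G\ge\Gamma(0)$, we may take $1/\theta=CnG\eps^{-1}\ln(nG/\eps)$. Up to logarithms, cost and control are then both learned from $n^2G^2\eps^{-4}+n\hit\eps^{-1}$ observations.

\section{Theoretical analysis under detailed balance}
\label{sec:rev}

We turn to the two cases in which Bierkens and Kappen showed that the optimal dynamics inherit detailed balance \cite[Proposition 2.2]{BK}.

\subsection{Hypothesis}
\label{hyp:rev}
\begin{itemize}
\item[(i)] We have $\mu_iq_{ij}=\mu_jq_{ji}$ for all $i,j$.
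\item[(ii)] The costs are state costs, or $c(j|i)=c(i|j)$ for all $i,j$.
\end{itemize}
We write
\[W=\max_iw_i,\qquad R=W/\lambda^*,\qquad L=\ln(2R/\mumin).\]
If the normalized costs $\beta c(j|i)$ lie in an interval of length $B$, then $1\le R\le\e^B$. For state costs, $\lambda^*\ge H_{ii}$ also gives $R\le1/\min_iq_{ii}$.

\subsection{Theorem (learning under detailed balance)}
\label{thm:rev}
Assume Hypothesis~\ref{hyp:rev} and let $0<\eps\le1$. Run Algorithm~\ref{alg:main} with
\[K\ge CL/\eps,\qquad b\ge C\big(KR/\mumin+\hit\ln(nK)\big).\]
\begin{itemize}
\item[(a)] With probability at least $9/10$, the estimate $\hat\lambda$ has error at most $\eps$.
\item[(b)] If also $b\ge CR^2/(\eps\mumin)$, then with probability at least $9/10$ the control $p^v$ is $\eps$-optimal.
\end{itemize}
With the smallest admissible parameters, the number of observations is
\[O\left(\frac{RL^2}{\mumin\eps^2}+\frac{\hit L\ln(nL/\eps)}{\eps}\right)\]
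in (a), and a further $O(R^2L/(\mumin\eps^2))$ in (b).

\emph{Proof.} (a) By Lemma~\ref{lem:rev} below, $g_k\le R/\mumin$ for all $k$. On the event of Proposition~\ref{prop:fixed}, the ratio $t=\hat\lambda/\lambda^*$ therefore satisfies $|\ln t|\le CL/K$.

(b) We use the inner product and norm of Lemma~\ref{lem:rev}. Condition on a good pilot and consider the ideal iterates $z_k=\hat H_k\cdots\hat H_1\1>0$. They are the actual iterates on the event of Proposition~\ref{prop:fixed}. Put
\[\Delta_k=1-\|Az_k\|^2/\|z_k\|^2\ge0,\qquad\sigma^2=R^2/(b\mumin).\]
By Lemma~\ref{lem:rev}(iii),
\[\E\big[\|z_{k+1}\|^2\,\big|\,\hat H_1,\dots,\hat H_k\big]\le(\lambda^*)^2(1-\Delta_k+\sigma^2)\|z_k\|^2.\]
So $(\lambda^*)^{-2k}\|z_k\|^2\exp\sum_{j=1}^{k-1}(\Delta_j-\sigma^2)$, $k\ge1$, is a nonnegative supermartingale. By Lemma~\ref{lem:rev}(ii) its initial value is at most $W/(\lambda^*)^2$, and on the event of Proposition~\ref{prop:fixed} we have $(\lambda^*)^{-2K}\|z_K\|^2\ge\mumin/(4W)$. By Markov's inequality, outside a further event of probability $0.01$,
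\[\sum_{k=1}^{K-1}\Delta_k\le(K-1)\sigma^2+\ln(400R^2/\mumin).\]

Let $u=z_\kappa/\|z_\kappa\|$ and $\xi=(\hat H_{\kappa+1}-H)u/\lambda^*$, so that $\E\|\xi\|^2\le\sigma^2$. Recall that $\kappa$ is uniform and independent of the observations. Outside two more events of probability $0.01$,
\[\Delta_\kappa+\|\xi\|^2\le C(\sigma^2+L/K).\]

After rescaling, $v=tu+Au+\xi$. Both $u$ and $Au+\xi$ are positive, so $\|v\|\ge t\ge1/2$. Let $\mathcal E(f)=\langle f,(I-A)f\rangle$. The spectrum of $A$ lies in $[-1,1]$. Hence $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(f)\le2\|f\|^2$, and
\[\mathcal E((I+A)u)=\langle u,(I+A)(I-A^2)u\rangle\le2\Delta_\kappa.\]
Writing $v=(I+A)u+(t-1)u+\xi$, we obtain
\[1-\frac{\langle v,Av\rangle}{\|v\|^2}=\frac{\mathcal E(v)}{\|v\|^2}\le24\left(\Delta_\kappa+(t-1)^2+\|\xi\|^2\right)\le C(\sigma^2+L/K).\]
The conditions on $K$ and $b$ make this at most $\eps/2$. By Lemma~\ref{lem:control}(b),
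\[\beta(J(p^v)-\rho^*)\le-\ln(1-\eps/2)\le\eps.\]
\qed

\subsection{Lemma}
\label{lem:rev}
Under Hypothesis~\ref{hyp:rev} there are weights $\nu_i>0$ such that, with $\langle u,v\rangle=\sum_i\nu_iu_iv_i$:
\begin{itemize}
\item[(i)] $A$ is self-adjoint with norm one, and $\Gamma(0)\le R/\mumin$;
\item[(ii)] $\nu_i\ge\mumin/W$ for all $i$, and $\|\hat H_1\1\|^2\le W$;
\item[(iii)] given a good pilot, $\E\|(\hat H_k-H)z\|^2\le W^2\|z\|^2/(b\mumin)$ for every fixed $z$.
\end{itemize}

\emph{Proof.} Let $\omega_i=w_i$ for state costs and $\omega_i=W$ for symmetric costs, and put $\nu_i=\mu_i/\omega_i$. In both cases $w_i\le\omega_i\le W$ and $\nu_iH_{ij}$ is symmetric. So $A$ is self-adjoint, its norm is its spectral radius, and $\nu_i\ge\mumin/W$. It follows that $(A^{k-1})_{ix}\le\sqrt{\nu_x/\nu_i}$, and hence
\[g_k\le\max_{i,x}\frac1{\lambda^*\sqrt{\nu_i\nu_x}}\le\frac R{\mumin}.\]
Next, $\|\hat H_1\1\|^2\le\sum_i\nu_i\omega_i^2\le W$. Finally,
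\[\E\|(\hat H_k-H)z\|^2\le\sum_i\frac{\nu_i\omega_i^2}{m(i)}\sum_jq_{ij}z_j^2\le\frac W{b\mumin}\sum_j\mu_jz_j^2\le\frac{W^2}{b\mumin}\|z\|^2.\]
\qed

\subsection{Example: the gridworld}
The experiment in \cite{BK} uses a walk on a grid that chooses uniformly between staying and moving to a neighbour, with state costs that make walls expensive. For a square grid with $n$ states, $\mumin\ge3/(5n)$, $\hit=O(n\ln n)$ and $R\le5$. By Theorem~\ref{thm:rev}, an $\eps$-optimal control is found with $O(n\eps^{-2}\ln^3n)$ observations and operations. The constant is the same for all state costs and all $\beta$. \hfill$\diamond$

\medskip

We now show that the different powers of $R$ in Theorem~\ref{thm:rev} belong to the problem. Consider the class of problems on $n$ states with symmetric irreducible $q$, with $\hit\le8n$, and with state costs such that $\beta(\max c-\min c)\le B$. Let $T_{\mathrm{cost}}$ be the least $T$ for which some procedure, of any computational complexity, has error at most $\eps$ with probability $3/4$, for every problem in the class and every initial state. Define $T_{\mathrm{control}}$ in the same way for returning an $\eps$-optimal control.

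\subsection{Theorem (minimax sample sizes)}
\label{thm:minimax}
If $B\ge\ln8$, $0<\eps\le1/C$ and $n\ge\e^{3B}\eps^{-3}$, then
\[\frac{n\e^{B}}{C\eps^2}\le T_{\mathrm{cost}}\le\frac{Cn\e^{B}\ln^2n}{\eps^2},\qquad\frac{n\e^{2B}}{C\eps^2}\le T_{\mathrm{control}}\le\frac{Cn\e^{2B}\ln^2n}{\eps^2}.\]
The upper bounds are attained by Algorithm~\ref{alg:main}. The lower bounds hold even if the costs and the set of possible moves are known.

\emph{Proof.} The upper bounds follow from Theorem~\ref{thm:rev}, since $\mumin=1/n$, $R\le\e^B$ and $L\le2\ln n$. For the lower bounds we use the methods of Le Cam and Assouad \cite[Chapter 2]{tsy}.

\emph{A common construction.} Put $W=\e^B$. Split $S$ into a \emph{core} of at most $n/4$ states, with $w_x=W$, and a \emph{reservoir} of $n'$ states, with $w_u=1$. Inside the core we will prescribe symmetric transition probabilities that leave a mass $s_x\ge1/2$ in each row $x$. For reservoir states $u,u'$ and core states $x$ set
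\[q_{xu}=q_{ux}=\frac{s_x}{n'},\qquad q_{uu'}=\frac1{n'}\Big(1-\sum_x\frac{s_x}{n'}\Big).\]
All these entries are at least $1/(2n')$. So $q$ is symmetric, every entry of $q^2$ is at least $1/(4n)$, and $\hit\le8n$.

A procedure that succeeds from every initial state also succeeds from a uniform one. With a uniform start, the Kullback-Leibler divergence between $T$ moves of two such chains $q,q'$ is at most
\begin{equation}\label{eq:chi}
\frac Tn\sum_{i,j}\frac{(q_{ij}-q'_{ij})^2}{q'_{ij}}.
\end{equation}

\emph{The cost.} Let the core be a single state $0$, with $q_{00}=h/W$ and $h\in\{2,2+12\eps\}$. Clearly $\lambda^*\ge h$. The vector $\psi$ with $\psi_0=1$ and $\psi_u=1/n'$ satisfies $H\psi\le(h+W/n')\psi$, so $\lambda^*\le h+\eps$. Thus the two values of $\ln\lambda^*$ differ by more than $2\eps$.

In the sum \eqref{eq:chi}, the entry $(0,0)$ contributes $O(\eps^2/W)$ and all other entries together contribute $O(\eps^2/W^2)$. A successful estimator forces the total variation distance to be at least $1/2$. By Pinsker's inequality, $T\ge nW/(C\eps^2)$.

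\emph{The control: a family of stars.} Let $C_1$ be a large constant, chosen below, and assume $\eps\le1/C_1$. Let $d$ be the largest even integer not exceeding $(W/(C_1\eps))^2$. Then $Wd/n\le\eps$ and $d+1\le n/4$. The core consists of a centre $0$ and leaves $1,\dots,d$. Choose the pairs $(a_{2j-1},a_{2j})$ independently and uniformly from $\{(1,3),(3,1)\}$. With $\delta=1/(8d)$, the nonzero transition probabilities inside the core are
\[q_{xx}=2/W,\qquad q_{0j}=q_{j0}=\delta a_j.\]
Then $s_x\ge1/2$, and $\sum_xs_x$ does not depend on $a$. The Euclidean norm of $a$ is $|a|=\sqrt{5d}$. The core block of $H$ has spectral radius $2+\eta$, where
\[\eta=W\delta|a|\in[C_1\eps/4,\,C_1\eps/2].\]
Hence $\lambda^*\ge2+\eta$.

\emph{The control: the leaves cannot be learned.} Let $T\le nd/120$. Swapping one pair of $a$ changes four core entries by $2\delta$ and $4n'$ other entries by $2\delta/n'$. So \eqref{eq:chi} is at most $18\delta T/n\le0.02$, and the total variation distance is at most $0.1$. Any guess of the order of a given pair is therefore wrong with probability at least $0.45$. It follows that at least a fifth of the $d/2$ guesses are wrong with probability at least $(0.45-0.2)/0.8>1/4$.

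Let $\alpha$ be the returned control and $p$ its transition matrix. Write $\alpha_j=\alpha_{0j}$ for the leaves, and replace these numbers by $1$ if they all vanish. In every case $p_{0j}=\bar p\,r_j$, where $\bar p\in[0,1]$ and $r$ is the probability vector proportional to $(a_j\alpha_j)$. In each pair, guess that the value $3$ sits at the larger $\alpha_j$, breaking ties in a fixed way.

Put $r^*_j=a_j^2/(5d)$, and rescale the $\alpha_j$ so that $r_j=a_j\alpha_j/(5d)$. A wrongly guessed pair contributes at least $2$ to $\sum_j|\alpha_j-a_j|$. So with probability more than $1/4$ we have $\|r-r^*\|_1\ge1/25$, and then by Pinsker's inequality
\begin{equation}\label{eq:D}
\KL(r\|r^*)\ge D:=1/1250.
\end{equation}

\emph{The control: the resulting loss.} Assume \eqref{eq:D}. Define
\[\psi_0=1,\qquad\psi_j=\e^{D/2}a_j/|a|,\qquad\psi_u=\frac1{n'}\sum_{x=0}^d\psi_x\le\frac{3\sqrt d}{n'}.\]
For core states $x$ we have $\psi_x\ge1/\sqrt{5d}$, so $W\psi_u/\psi_x\le14Wd/n\le14\eps$. We claim that for every state $i$,
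\begin{equation}\label{eq:test}
\sum_jp_{ij}\ln\frac{H_{ij}\psi_j}{p_{ij}\psi_i}\le\ln\left(2+\eta\e^{-D/2}+14\eps\right).
\end{equation}
By Jensen's inequality the left side is at most $\ln((H\psi)_i/\psi_i)$. This proves the claim in the reservoir, where the ratio is at most $2$. It also proves it at a leaf $j$, where $H_{jj}=2$ and $H_{j0}/\psi_j=\eta\e^{-D/2}$. At the centre, $H_{0j}\psi_j=\eta\e^{D/2}r^*_j$, so the leaves contribute
\[\bar p\left(\ln\frac{\eta\e^{D/2}}{\bar p}-\KL(r\|r^*)\right)\le\bar p\ln\frac{\eta\e^{-D/2}}{\bar p}.\]
Jensen's inequality, with the leaves merged into one outcome, now gives \eqref{eq:test} at the centre as well.

Along a trajectory the terms $\ln\psi$ telescope. By \eqref{eq:step} and \eqref{eq:test},
\[\beta(J(p)-\rho^*)\ge\ln\frac{2+\eta}{2+\eta\e^{-D/2}+14\eps}.\]
Since $C_1\eps/4\le\eta\le1/2$, the right side exceeds $\eps$ if $C_1$ is large enough. So the procedure fails with probability more than $1/4$ for some $a$. Hence $T_{\mathrm{control}}>nd/120\ge nW^2/(C\eps^2)$. \qed

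\section{Discussion}
\label{sec:disc}

The main obstacle to learning the optimal cost from passive data is a rare move that closes a profitable loop. The quantity $\Gamma(\eps)$ measures how rare such a move can be while still mattering. Under Hypothesis~\ref{hyp:rev} a profitable path can be walked backwards as well, so the loop is already there and $\Gamma$ stays small. On the class of Theorem~\ref{thm:minimax}, restricting the learner to linear memory and constant amortized work per move costs at most a factor $\ln^2n$ in observations.

The number $\ln\lambda^*$ is also the scaled cumulant generating function, at $-\beta$, of the accumulated cost of the uncontrolled chain. Our results on the optimal cost therefore apply unchanged to its estimation from one trajectory.

Some gaps remain. The factor $\eps^{-2}$ between the two parts of Theorem~\ref{thm:cost} is needed in the worst case, by Theorem~\ref{thm:minimax}, but we do not know the exact dependence on $\eps$ for each problem. We do not claim that the bound of Remark~\ref{rem:poly}, or the term in $\hit/\eps$ in Theorem~\ref{thm:rev}, is sharp. The guarantees for controls concern the long run average cost, and not the time needed to approach it. Finally, they are proved for the algorithm with sweeps. A comparable finite time analysis of the original KL-learning update, in the cases where it is stable, is not given here.

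\end{document}
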